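\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\txi}{\widetilde{\xi}}
\newcommand{\tU}{\widetilde{U}}
\DeclareMathOperator{\GP}{GP}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Learning the tail index without learning the scale:\\ sampling theory in the three domains of attraction}
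\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Pareto regression learns a scale function together with a tail index function, and errors in the first contaminate the second. We determine how far the two tasks can be separated. Suppose that $k$ excesses are observed and that the scale is an arbitrary measurable function, known only up to a bounded factor. We show that the minimax rate for a constant tail index $\xi$ is $k^{-1/2}$ for short tails, $k^{-1/2}(\log k)^{1/\xi}$ for heavy tails, and $1/\log k$ around $\xi=0$. We also obtain the exact rate for every accuracy of a preliminary estimate of the scale. For short and for heavy tails, we construct a loss which contains no scale parameter. Minimizing it over a general class, such as boosted trees, gives a non-asymptotic oracle inequality for the tail index function with no term associated with the scale. When the tail index changes sign, it can still be learned at the optimal logarithmic rate, and every sufficiently small non-negative tail index function can be imitated by the scale.
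\end{abstract}

\section{Introduction}
\label{sec:intro}

A covariate can make large losses larger in two ways. It can multiply them by a factor, or it can make their tail heavier. The distinction matters in insurance, hydrology and finance, because the second effect governs the existence of moments and dominates any distant extrapolation. In the Peaks-over-Threshold (POT) method, the two effects are the scale $\sigma_0(x)$ and the tail index $\xi_0(x)$ of a Generalized Pareto (GP) distribution \citep{davison1990}.

\citet{lhaut2026} study gradient boosting for this model \citep{velthoen2023} in the Empirical Risk Minimization (ERM) framework. They decouple the two parameters by the orthogonal reparametrization of \citet{cox1987}. Their error bound nevertheless concerns the pair, so that the tail index is learned only if the scale is learned too. Yet the scale is often the more complicated function. It changes with the threshold, and it absorbs every multiplicative effect, including those of variables that were never recorded.

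We ask how well the tail index can be learned if the scale is not. Suppose that the log-scale is known up to a uniform error $\delta\ge k^{-1/2}$, which need not be small, and is otherwise arbitrary. Put
\begin{equation}
\label{eq:m}
m=m(k,\delta)=1+\frac{\log k}{\log(2+1/\delta)} .
\end{equation}
We prove that the minimax error for a constant tail index, based on $k$ excesses, is of order
\[
k^{-1/2}\ \text{ for }\xi<0,\qquad
k^{-1/2}+\delta^2/m\ \text{ around }\xi=0,\qquad
k^{-1/2}m^{1/\xi}\ \text{ for }\xi>0 .
\]
Thus the Weibull, Gumbel and Fr\'echet domains, which join smoothly in the parametric GP model, give three different answers. Away from zero, the remainder $\delta^2$ left by an orthogonal score can be removed altogether. We remove it by means of an explicit loss, which applies equally to a covariate-dependent tail index.

\paragraph*{The scale in tail regression.}
The existing theory of GP regression treats the scale as a function to be estimated. This is so for trees \citep{farkas2024}, forests \citep{gnecco2024} and boosting \citep{lhaut2026}. \citet{yoshida2023} obtains rates for additive models in each of the three domains, assuming that the additive model for the log-scale is exact. For heavy tails, methods of Hill type need no model for the scale \citep{wang2009,einmahl2016}, and tests on the conditional tail index have been developed by \citet{peng2026} and \citet{yang2026}. Methods of Hill type rely on the Pareto limit, in which the scale equals the tail index times the threshold. A departure from this relation, caused for example by a shift in location, enters their bias at first order. We do not need the relation to hold, and we allow every sign of the tail index.

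\paragraph*{Orthogonality and unobserved heterogeneity.}
Orthogonality reduces a nuisance error to its square \citep{foster2023}. Our minimax problem is structure-agnostic in the sense of \citet{balakrishnan2026}. Scores that are orthogonal to a higher order are studied by \citet{waterman1996}, \citet{mackey2018} and \citet{bonhomme2024}. The closest phenomenon that we know is due to \citet{jin2025}. In the partially linear model, they show that Gaussian treatment noise prevents any improvement on first-order orthogonality beyond logarithmic factors, whereas independent non-Gaussian noise allows one. The exponential distribution plays this role here, and we identify the logarithmic factors exactly.

An arbitrary scale function also behaves like a mixing distribution. Parametric rates often fail in such semiparametric mixtures \citep{ishwaran1999}, and logarithmic rates occur in deconvolution with an unknown noise level \citep{butucea2005}. Our score for short tails is an explicit instance of functional differencing \citep{bonhomme2012}. Our lower bounds use the rough priors of \citet{ritov1990}, and moment matching by Gauss quadrature as in \citet{wu2020}. To our knowledge, the losses and the three rates above are new.

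\paragraph*{Outline.}
Section~\ref{sec:framework} presents the model and the scale-free loss. Section~\ref{sec:theory} states the results, first for a tail index function of constant sign, then for one of arbitrary sign, and finally the minimax rates. Section~\ref{sec:ccl} concludes. Notation, auxiliary results and proofs are in Appendices~\ref{app:notation}, \ref{app:aux} and~\ref{app:proofs}.

\section{Scale-free learning for extremes}
\label{sec:framework}

Let $Y$ be a response and $X$ a covariate with values in $\XX$. We are given a threshold function $u$ and a positive function $\widetilde\sigma$, which is a guess for the scale of the excesses. Both are deterministic or computed from an independent sample. Conditionally on their number $k\ge2$, the observations above the threshold give i.i.d.\ pairs
\[
(X_i,Z_i),\qquad Z_i=\frac{Y_i-u(X_i)}{\widetilde\sigma(X_i)}>0,\qquad i=1,\dots,k .
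\]
From now on, $(X,Z)$ denotes such a pair and $P_X$ the law of its first component. The distribution $\GP(\sigma,\xi)$ has survival function $\overline H(z;\sigma,\xi)=(1+\xi z/\sigma)_+^{-1/\xi}$, read as $\ee^{-z/\sigma}$ if $\xi=0$.

We fix $\Delta>0$ and an interval $\Xi=[\xi_L,\xi_U]$ with $\xi_L<\xi_U$, and we distinguish the cases
\[
\text{(W)}\ \ \xi_U<0,\qquad \text{(G)}\ \ \xi_L\le0<\xi_U,\qquad \text{(F)}\ \ \xi_L>0 .
\]

\begin{assumption}[Compact parameter space]
\label{ass:compact}
The functions $\xi_0:\XX\to\Xi$ and $\sigma_0:\XX\to[\ee^{-\Delta},\ee^{\Delta}]$ are measurable.
\end{assumption}

\begin{assumption}[GP approximation]
\label{ass:gp}
There is $b\in[0,1]$ such that, for all $x\in\XX$ and $z>0$,
\[
\bigl|\P(Z>z\mid X=x)-\overline H(z;\sigma_0(x),\xi_0(x))\bigr|\le
\begin{cases}
b\,(1+z)^{-1/\xi_0(x)}&\text{in case (F)},\\
b&\text{otherwise}.
\end{cases}
\]
\end{assumption}

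\paragraph*{ERM with a scale-free loss.}
In cases (W) and (F), we work with the exponent $a=1/|\xi|$, which ranges over an interval $A=[\alpha_L,\alpha_U]$. Fix a $C^\infty$ probability density $g$ on $\R$ supported in $[1,2]$ and an integer $N\ge\alpha_U+2$.

In case (W), the endpoint of the GP law lies between $t_L=\ee^{-\Delta}\alpha_L$ and $t_U=\ee^{\Delta}\alpha_U$. Let $g_0(z)=g(3z/t_L)$. The score is the fractional derivative of order $a$ of $g_0$,
\begin{equation}
\label{eq:scoreW}
\psi_a(z)=\frac1{\Gamma(N-a)}\int_0^{z}(z-s)^{N-a-1}g_0^{(N)}(s)\dd s,\qquad z\le t_U,
\end{equation}
extended by $\psi_a(z)=\psi_a(t_U)$ for $z>t_U$. Averaging against a GP density with exponent $\alpha$ is a fractional integration of order $\alpha$. For $a=\alpha$ it returns a multiple of the value of $g_0$ at the endpoint, which is zero wherever the endpoint is.

In case (F), let $\lambda=(K_1\log k)^2$ for a constant $K_1\ge2$. The score is a smoothed Bessel function,
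\begin{equation}
\label{eq:scoreF}
\psi_a(z)=\int_1^2 g(v)\,j_a\Bigl(\frac{v\lambda}{z}\Bigr)\dd v,\qquad
j_a(y)=\sum_{n\ge0}\frac{(-y)^n}{n!\,\Gamma(a+n)} .
\end{equation}
The idea is that a GP tail is $z^{-\alpha}$ times a power series in $1/z$. The scale changes the coefficients of this series but not its exponents, and $\psi_\alpha$ is designed to cancel all of them.

With $\varsigma=-1$ in case (W) and $\varsigma=1$ in case (F), and a constant $K_2>0$, the loss is
\begin{equation}
\label{eq:loss}
L(\xi,z)=\varsigma\int_{\alpha_L}^{1/|\xi|}\ee^{\varsigma K_2a}\,\psi_a(z)\dd a .
\end{equation}
Given a class $\cF$ of functions $\XX\to\Xi$, the estimator $\hxi$ is any element of $\cF$ that minimizes $f\mapsto k^{-1}\sum_iL(f(X_i),Z_i)$ up to an error $1/k$. No scale is fitted.

\paragraph*{Gradient boosting.}
Let $\cH$ be a symmetric class of base learners bounded by one, such as trees of fixed depth. Boosting with total weight at most $B\ge1$, followed by clamping to $\Xi$, produces an element of
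\[
\cF_B=\bigl\{\min(\max(f,\xi_L),\xi_U):f\in B\operatorname{conv}(\cH)\bigr\}.
\]
This is the type of class considered by \citet{lhaut2026}, with one output in place of two. As in that paper, our guarantees concern the ERM problem and not the iterates of an algorithm.

\section{Sampling theory}
\label{sec:theory}

Throughout, $c$ and $C$ are positive constants that depend only on $\Xi$, $\Delta$ and the fixed choices of $g$ and $N$, unless stated otherwise.

\subsection{Assumptions and discussion}

Assumption~\ref{ass:compact} is all that we require of the scale. In particular, $\sigma_0$ may depend on unobserved variables: it suffices to include them in $X$ and to use a class $\cF$ that ignores them. The threshold does not have to estimate a given conditional quantile, since changing the threshold of a GP law only changes its scale.

In Assumption~\ref{ass:gp}, $b$ is the error of the POT approximation, measured in relative terms for heavy tails. Suppose for example that $\P(Y>y\mid X=x)=\ell(y\mid x)y^{-1/\xi_0(x)}$ and $\widetilde\sigma=u$. If $\Delta$ is large enough, one admissible choice is $\sigma_0=\xi_0$ and
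\[
b=\sup_{x}\sup_{y\ge1}\Bigl|\frac{\ell(yu(x)\mid x)}{\ell(u(x)\mid x)}-1\Bigr|,
\]
which is the quantity controlled by a uniform second-order condition with negative index. Any other $\sigma_0$ that gives a smaller $b$ may be used, because the estimator depends on neither.

\begin{assumption}[Class of functions]
\label{ass:class}
The class $\cF$ is pointwise measurable, and
\[
\cJ(r)=\int_0^r\sup_Q\sqrt{1+\log\mathcal N(\eps,\cF,L_2(Q))}\dd\eps<\infty,\qquad r>0,
\]
where $Q$ ranges over the finitely supported probability measures on $\XX$.
\end{assumption}

\subsection{Tail index of constant sign}

Let $\pi(x)=1$ in case (W) and $\pi(x)=\lambda^{-1/\xi_0(x)}$ in case (F), and define
\[
\bar\pi=\E[\pi(X)],\qquad k_*=k\bar\pi,\qquad \|f\|_*^2=\E[\pi(X)f(X)^2]/\bar\pi .
\]
In case (W), $k_*=k$ and $\|\cdot\|_*$ is the norm $\|\cdot\|_2$ of $L_2(P_X)$. In case (F), they differ by logarithmic factors:
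\[
k_*\ge k\,(K_1\log k)^{-2/\xi_L},\qquad \|f\|_2\le(K_1\log k)^{1/\xi_L-1/\xi_U}\|f\|_* .
\]

\begin{theorem}[Oracle inequality without a scale term]
\label{thm:oracle}
In cases (W) and (F), there are constants $K_1,K_2,C$ with the following property. Suppose that Assumptions~\ref{ass:compact} to~\ref{ass:class} hold, and let $r>0$ satisfy $\cJ(r)\le\sqrt{k_*}\,r^2$. For every $\eps\in(0,1)$, with probability at least $1-\eps$,
\[
\|\hxi-\xi_0\|_*\le C\left\{r+\sqrt{\frac{\log(2/\eps)}{k_*}}+b+\inf_{f\in\cF}\|f-\xi_0\|_*\right\}.
\]
\end{theorem}

The terms are the stochastic, bias and approximation errors of \citet{lhaut2026}, but only the tail index has to be approximated. Apart from $b$, this is the usual bound for least squares regression on $\cF$ with $k_*$ observations. No condition on the Fisher information is needed, and values $\xi_0\le-1/2$ are allowed.

For boosting, suppose that $\cH$ has VC dimension $\mathcal V$ and put $\gamma=2\mathcal V/(\mathcal V+1)$. The uniform entropy of $\cF_B$ is then $O((B/\eps)^\gamma)$ \citep[Theorems 2.6.7 and 2.6.9]{vdvw1996}. For $k_*\ge1$, one may take $r$ of order $(B^\gamma/k_*)^{1/(2+\gamma)}$, with a constant depending on $\mathcal V$.

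\subsection{Tail index of arbitrary sign}

No result like Theorem~\ref{thm:oracle} holds in case (G). The tail index function can still be learned, but only slowly.

\begin{theorem}
\label{thm:sign}
\begin{enumerate}
\item[(i)] Let $\Xi$ be any compact interval and let $\cF$ satisfy Assumption~\ref{ass:class}. There is an estimator $\check\xi\in\cF$ such that, under Assumptions~\ref{ass:compact} and~\ref{ass:gp},
\[
\bigl(\E\|\check\xi-\xi_0\|_2^2\bigr)^{1/2}\le\frac{C}{\log(2+1/\epsilon_k)},\qquad
\epsilon_k=\frac{\cJ(1)}{\sqrt k}+b+\inf_{f\in\cF}\|f-\xi_0\|_2 .
\]
\item[(ii)] Let $P_X$ be non-atomic and $0<\delta\le\Delta$. Consider a test that rejects with probability at most $\eps$ whenever $Z\mid X\sim\GP(\sigma_0(X),0)$ with $\|\log\sigma_0\|_\infty\le\delta$. For every measurable $\xi_1:\XX\to[0,c\delta^2/m]$, its power against $Z\mid X\sim\GP(1,\xi_1(X))$ is at most $\eps+1/k$.
\end{enumerate}
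\end{theorem}

If $\epsilon_k$ decreases polynomially, part (i) gives the rate $1/\log k$. By Theorem~\ref{thm:minimax} below, this is optimal in case (G), even for the class of constant functions. Part (ii) says that a small non-negative tail index, whatever its dependence on the covariates, can be imitated by exponential tails with a varying scale.

The effect is visible at realistic sample sizes. The law $\GP(1,0.1)$ is that of an exponential variable with a random rate, which is Gamma with shape $10$ and mean $1$. This rate falls outside $[0.2,3.2]$ with probability less than $4.9\cdot10^{-5}$. Take $k=1417$, the number of excesses in the application of \citet{lhaut2026}. A sample from $\GP(1,0.1)$ is then within total variation $0.07$ of a sample of exponential variables whose random scales stay within a factor $4$ of a constant. Conclusions about tail indices of this size therefore depend on the model for the scale.

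\subsection{Minimax error}

We now quantify what is gained from a better guess $\widetilde\sigma$. Let $P_X$ be a fixed non-atomic law, let $Z\mid X\sim\GP(\sigma_0(X),\xi_0)$, and let $\xi_0\in\Xi$ be constant. For $q\in\{2,\infty\}$, let $\fM_q(k,\delta)$ be the infimum of all $r$ for which some estimator $\bar\xi$ satisfies
\[
\sup\bigl\{\P(|\bar\xi-\xi_0|>r):\ \xi_0\in\Xi,\ \|\log\sigma_0\|_q\le\delta\bigr\}\le\tfrac14 .
\]
For $q=2$, the function $\log\sigma_0$ is not assumed to be bounded.

\begin{theorem}[Minimax rates]
\label{thm:minimax}
For $k\ge C$, uniformly in $k^{-1/2}\le\delta\le\Delta$, with $m$ as in \eqref{eq:m},
\[
\fM_\infty(k,\delta)\asymp
\begin{cases}
k^{-1/2}&\text{in case (W)},\\[2pt]
k^{-1/2}+\delta^2/m&\text{in case (G)},\\[2pt]
k^{-1/2}\,m^{1/\xi_L}&\text{in case (F)}.
\end{cases}
\]
In case (F), one estimator attains the rate $k^{-1/2}m^{1/\xi_0}$ at every $\xi_0\in\Xi$. In all three cases, $\fM_2(k,\delta)\asymp k^{-1/2}+\delta^2$.
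\end{theorem}

With only a mean square guarantee on the scale, the remainder $\delta^2$ of first-order orthogonality cannot be improved, and no estimator is uniformly consistent for fixed $\delta$. With a uniform guarantee, the parametric rate is attainable in case (W) without any consistency of $\widetilde\sigma$. In case (F), it is attainable if and only if $\delta=O(k^{-\beta})$ for some $\beta>0$, however small. In case (G), it is attainable if and only if $\delta=O(k^{-1/4})$. For fixed $\delta$ and $\xi_0=\xi_L$, the rate in case (F) is $k_*^{-1/2}$, so the effective sample size in Theorem~\ref{thm:oracle} has the correct order.

\section{Conclusion}
\label{sec:ccl}

Whether the tail index can be separated from the scale depends on the domain of attraction. Leaving a bounded scale unmodeled costs a constant factor for short tails and a power of $\log k$ for heavy tails. Near the exponential distribution it rules out every polynomial rate. In the first two cases, a single explicit loss learns the tail index function at a rate determined by its own complexity.

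Our results concern rates. The constants in cases (W) and (F) deteriorate as $\Xi$ approaches zero, and we have not assessed the loss \eqref{eq:loss} numerically. We also make no claim that the loss is convex. The convergence of boosting iterates for this loss and the exact form of the transition at $\xi=0$ remain open.

\begin{thebibliography}{99}
\small
\bibitem[Balakrishnan et~al.(2026)]{balakrishnan2026} Balakrishnan, S., Kennedy, E., and Wasserman, L. (2026). The fundamental limits of structure-agnostic functional estimation. \emph{Statist. Sci.}, 41:659--670.
\bibitem[Birg\'e(2006)]{birge2006} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325.
\bibitem[Bonhomme(2012)]{bonhomme2012} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80:1337--1385.
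\bibitem[Bonhomme et~al.(2024)]{bonhomme2024} Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
\bibitem[Boucheron et~al.(2013)]{boucheron2013} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Butucea and Matias(2005)]{butucea2005} Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli}, 11:309--340.
\bibitem[Cox and Reid(1987)]{cox1987} Cox, D.~R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. \emph{J. R. Stat. Soc. B}, 49:1--18.
\bibitem[Davison and Smith(1990)]{davison1990} Davison, A.~C. and Smith, R.~L. (1990). Models for exceedances over high thresholds. \emph{J. R. Stat. Soc. B}, 52:393--425.
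\bibitem[Einmahl et~al.(2016)]{einmahl2016} Einmahl, J.~H.~J., de Haan, L., and Zhou, C. (2016). Statistics of heteroscedastic extremes. \emph{J. R. Stat. Soc. B}, 78:31--51.
\bibitem[Farkas et~al.(2024)]{farkas2024} Farkas, S., Heranval, A., Lopez, O., and Thomas, M. (2024). Generalized Pareto regression trees for extreme event analysis. \emph{Extremes}, 27:437--477.
\bibitem[Foster and Syrgkanis(2023)]{foster2023} Foster, D.~J. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Ann. Statist.}, 51:879--908.
\bibitem[Gnecco et~al.(2024)]{gnecco2024} Gnecco, N., Terefe, E.~M., and Engelke, S. (2024). Extremal random forests. \emph{J. Amer. Statist. Assoc.}, 119:3059--3072.
\bibitem[Ishwaran(1999)]{ishwaran1999} Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. \emph{Ann. Statist.}, 27:159--177.
\bibitem[Jin et~al.(2025)]{jin2025} Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
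\bibitem[Lhaut and Lopez(2026)]{lhaut2026} Lhaut, S. and Lopez, O. (2026). Gradient boosting for extremes: sampling theory and application to insurance. arXiv:2606.14268.
\bibitem[Mackey et~al.(2018)]{mackey2018} Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: power and limitations. In \emph{International Conference on Machine Learning}.
\bibitem[Peng et~al.(2026)]{peng2026} Peng, L., Li, S., and Song, X. (2026). Neyman orthogonalized specification tests for conditional tail index models. arXiv:2611.07219.
\bibitem[Ritov and Bickel(1990)]{ritov1990} Ritov, Y. and Bickel, P.~J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.}, 18:925--938.
\bibitem[Szeg\H{o}(1975)]{szego1975} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.
\bibitem[van der Vaart and Wellner(1996)]{vdvw1996} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
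\bibitem[van der Vaart and Wellner(2011)]{vdvw2011} van der Vaart, A.~W. and Wellner, J.~A. (2011). A local maximal inequality under uniform entropy. \emph{Electron. J. Stat.}, 5:192--203.
\bibitem[Velthoen et~al.(2023)]{velthoen2023} Velthoen, J., Dombry, C., Cai, J.-J., and Engelke, S. (2023). Gradient boosting for extreme quantile regression. \emph{Extremes}, 26:639--667.
\bibitem[Wang and Tsai(2009)]{wang2009} Wang, H. and Tsai, C.-L. (2009). Tail index regression. \emph{J. Amer. Statist. Assoc.}, 104:1233--1240.
\bibitem[Waterman and Lindsay(1996)]{waterman1996} Waterman, R.~P. and Lindsay, B.~G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika}, 83:1--13.
\bibitem[Wu and Yang(2020)]{wu2020} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007.
\bibitem[Yang(2026)]{yang2026} Yang, T.~T. (2026). Testing tail-index homogeneity via exceedance-covariate independence. arXiv:2610.21019.
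\bibitem[Yoshida(2023)]{yoshida2023} Yoshida, T. (2023). Asymptotic theory for extreme value generalized additive models. arXiv:2303.02402.
\end{thebibliography}

\appendix

\section{Notation}
\label{app:notation}

\begin{itemize}
\item $x\asymp y$ means $cy\le x\le Cy$. The constants in $O(\cdot)$ are of the same kind as $C$.
\item $(a)_n=a(a+1)\cdots(a+n-1)$. The function $1/\Gamma$ is entire and vanishes at $0,-1,-2,\dots$
\item $V$, $G_a$ and $B_{a,a'}$ are standard exponential, Gamma and Beta variables. Variables that appear in the same formula are independent.
\item $Z_\xi=\int_0^V\ee^{\xi s}\dd s$ has law $\GP(1,\xi)$. The law of $\ee^SZ_\xi$ with $S\sim\mu$ is $P_{\xi,\mu}$.
\item $\chi_P(y)=\int z^{\ii y}\dd P(z)$ for a law $P$ on $(0,\infty)$, and $\chi_\xi(y)=\E[Z_\xi^{\ii y}]$.
\item $D(P,P')^2=\int_\R|\chi_P(y)-\chi_{P'}(y)|^2\ee^{-|y|}\dd y$. Total variation distance is denoted by $\TV$.
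\item $P_k$ is the empirical measure of the sample, $Pf=\int f\dd P$, and $\mathcal N$ is the covering number.
\end{itemize}

\section{Auxiliary results}
\label{app:aux}

The first lemma contains the identities behind the loss \eqref{eq:loss}.

\begin{lemma}[Scale-free scores]
\label{lem:score}
Let $a,\alpha\in A$, $|\log\sigma|\le\Delta$ and $Z\sim\GP(\sigma,\varsigma/\alpha)$. Below, $\kappa$ denotes a number in $[c,C]$, and the constants do not depend on $\lambda\ge1$.
\begin{enumerate}
\item[(i)] In case (W), $\E[\psi_a(Z)]=\kappa/\Gamma(\alpha-a)$. Moreover, $|\psi_a|\le C$ and $\int|\psi_a'|\le C$.
\item[(ii)] In case (F),
\[
\E[\psi_a(Z)]=\frac{\kappa\,\lambda^{-\alpha}}{\Gamma(a-\alpha)}+O\bigl(\ee^{-c\sqrt\lambda}\bigr).
\]
Moreover, $|\psi_a(z)|\le C\min(1,z/\lambda)^N$ and $\int_0^\infty|\psi_a'(z)|z^{-\alpha}\dd z\le C\lambda^{-\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
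(i) The bounds are clear because $N-a\ge2$. The density of $Z$ is $\alpha t^{-\alpha}(t-z)^{\alpha-1}$ on $(0,t)$, where $t=\sigma\alpha\in[t_L,t_U]$. Fubini's theorem and the Beta integral, followed by $N$ integrations by parts, give
\[
\frac{t^\alpha\,\E[\psi_a(Z)]}{\Gamma(\alpha+1)}
=\int_0^t\frac{(t-s)^{\alpha+N-a-1}}{\Gamma(\alpha+N-a)}g_0^{(N)}(s)\dd s
=\frac1{\Gamma(\alpha-a)}\int_0^t(t-s)^{\alpha-a-1}g_0(s)\dd s .
\]
Since $g_0\ge0$ is supported in $[t_L/3,2t_L/3]$, there are no boundary terms and the last integral lies in $[c,C]$.

(ii) Write $\psi_a(z)=\Psi_a(\lambda/z)$. The series in \eqref{eq:scoreF} gives
\[
j_a'=-j_{a+1},\qquad \frac{\partial}{\partial v}\bigl[v^aj_{a+1}(vy)\bigr]=v^{a-1}j_a(vy),\qquad j_a(y)=y^{(1-a)/2}J_{a-1}(2\sqrt y),
\]
and the Bessel function satisfies $|J_{a-1}|\le1$ for $a\ge1$. By the second identity, each integration by parts in $v$ raises the index of $j$ by one. Hence $\Psi_a(y)$ and $\Psi_a'(y)$ are $O((1+y)^{-N})$, uniformly in $a\in A$. This proves both bounds.

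We may write $Z=\sigma\alpha V/G_\alpha$, so that $v\lambda/Z=yG_\alpha$ with $y=v\lambda/(\sigma\alpha V)$. For fixed $y$,
\[
\E[j_a(yG_\alpha)]=\sum_{n\ge0}\frac{(\alpha)_n(-y)^n}{n!\,\Gamma(a+n)},
\]
which is entire in $a$. Put $d=a-\alpha$ and $h(s)=\ee^{-ys}s^{\alpha-1}/\Gamma(\alpha)$. For $d>0$, the series equals $\int_0^1h(s)(1-s)^{d-1}\dd s/\Gamma(d)$, by the Beta integral. Splitting at $1/2$ and integrating by parts $N$ times, it equals
\[
\frac1{\Gamma(d)}\int_0^{1/2}h(s)(1-s)^{d-1}\dd s
+\sum_{i<N}\frac{h^{(i)}(1/2)\,2^{-d-i}}{\Gamma(d+i+1)}
+\int_{1/2}^1h^{(N)}(s)\frac{(1-s)^{d+N-1}}{\Gamma(d+N)}\dd s .
\]
By analytic continuation this holds for all $d>-N$, hence for all $a\in A$. The first integral is $\asymp(1+y)^{-\alpha}$, and the other terms are $O(\ee^{-y/4})$. It remains to integrate over $V$ and $v$. As $y\asymp\lambda/V$, we have $\E[(1+y)^{-\alpha}]\asymp\lambda^{-\alpha}$ and $\E[\ee^{-y/4}]\le\int_0^\infty\ee^{-s-c\lambda/s}\dd s\le2\ee^{-\sqrt{2c\lambda}}$.
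\end{proof}

The next two lemmas hold for every compact interval $\Xi$. The representation in Lemma~\ref{lem:mix} is classical Beta--Gamma algebra.

\begin{lemma}[Raising the tail index by mixing]
\label{lem:mix}
For all $\xi<\xi'$ there is a variable $U$, independent of $Z_\xi$, such that $\ee^UZ_\xi$ has the law of $Z_{\xi'}$. Let $\tU$ be the difference of two independent copies of $U$. If $\xi,\xi'\in\Xi$, then
\[
|\chi_\xi(y)|\ge c\,\ee^{-4|y|},\qquad \E[U^2]\le C(\xi'-\xi),\qquad \E[\min(\tU^2,1)]\ge c(\xi'-\xi).
\]
\end{lemma}

\begin{proof}
Let $\alpha=1/|\xi|$. In law, $Z_\xi$ equals $\alpha B_{1,\alpha}$, $V$ or $\alpha V/G_\alpha$, according as $\xi$ is negative, zero or positive. The existence of $U$ follows by composing the identities in law
\[
B_{1,\alpha+\eta}=B_{1,\alpha}B_{1+\alpha,\eta},\qquad V=B_{1,\alpha}G_{1+\alpha},\qquad G_{\alpha-\eta}=G_\alpha B_{\alpha-\eta,\eta}.
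\]
Also, $|\chi_\xi(y)/\Gamma(1+\ii y)|$ equals $\Gamma(1+\alpha)/|\Gamma(1+\alpha+\ii y)|$ for $\xi<0$ and $|\Gamma(\alpha+\ii y)|/\Gamma(\alpha)$ for $\xi>0$. The existence of $U$ shows that $|\chi_\xi|$ is non-increasing in $\xi$. Stirling's formula at $\xi=\max(\xi_U,1)$ then gives the first bound.

Since $0\le\partial_\xi\log Z_\xi\le V$, the mean and variance of $\log Z_\xi$ are Lipschitz on $\Xi$. Their increments are the mean and variance of $U$, which gives the second bound.

The formula $\Gamma(s)^2/|\Gamma(s+\ii)|^2=\prod_{j\ge0}(1+(s+j)^{-2})$ yields, for $\xi\in\Xi\setminus\{0\}$,
\[
\frac{\partial}{\partial\xi}\log|\chi_\xi(1)|^2=-\sum_j\frac{2\alpha^2}{(\alpha+j)((\alpha+j)^2+1)}\le-c .
\]
The sum starts at $j=0$ if $\xi>0$ and at $j=1$ if $\xi<0$. In both cases it tends to $1$ as $\alpha\to\infty$, which justifies the inequality. By continuity at zero, $\E[\cos\tU]=|\chi_{\xi'}(1)/\chi_\xi(1)|^2\le\ee^{-c(\xi'-\xi)}$. Finally, $1-\cos s\le2\min(s^2,1)$.
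\end{proof}

\begin{lemma}[Stability of the tail index]
\label{lem:stab}
There is a constant $c_0\in(0,1)$ with the following property. Let $n\ge1$ be an integer, $\delta\le\Delta$ and $\xi,\xi'\in\Xi$. Let $\mu,\mu'$ have moments of order $2n$ at most $\delta^{2n}$. If $D=D(P_{\xi,\mu},P_{\xi',\mu'})\le c_0^n$, then
\[
|\xi'-\xi|\le\frac Cn\bigl(\delta^2+D^{1/n}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\xi<\xi'$, and let $\nu$ be the law of $S'+U$, where $S'\sim\mu'$ and $U$ is as in Lemma~\ref{lem:mix}. Then $P_{\xi',\mu'}=P_{\xi,\nu}$. By the lower bound on $|\chi_\xi|$ and the Cauchy--Schwarz inequality, the characteristic functions of $\mu$ and $\nu$ satisfy $\int_{-n}^n|\widehat\mu-\widehat\nu|\le C^nD$.

Put $R=1+80\Delta$, $[s]=\min(|s|,R)$ and $q(s)=1-\sin(s/R)/(s/R)$. Then
\[
[s]^2/7\le R^2q(s)\le2[s]^2 .
\]
By the binomial formula, $q^n-1$ is the Fourier transform of a function supported in $[-n,n]$ and bounded by $2^nR$. Hence $\int q^n\dd\nu\le(2\delta^2/R^2)^n+C^nD$. The $L_{2n}$ norm of $[S'+U]$ is therefore at most $4\delta+CD^{1/(2n)}$. As $[\cdot]$ is subadditive,
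\[
\bigl(\E\,[\tU]^{2n}\bigr)^{1/(2n)}\le\rho:=10\delta+CD^{1/(2n)} .
\]
We choose $c_0$ so that $\rho\le R/4$.

Divide $[\xi,\xi']$ into $n$ equal parts. The characteristic function of $U$ is $\chi_{\xi'}/\chi_\xi$, so $\tU$ has the law of a sum of independent symmetric variables $\tU_1,\dots,\tU_n$, one for each part. Let $T_i=\min(|\tU_i|,1)$ and $T=\sum_iT_i$. The arithmetic--geometric mean inequality and Lemma~\ref{lem:mix} give
\begin{equation}
\label{eq:amgm}
\E[T^{2n}]\ge n^{2n}\prod_{i=1}^n\E[T_i^2]\ge\bigl(cn(\xi'-\xi)\bigr)^n .
\end{equation}
Given their absolute values, the $\tU_i$ are all non-negative with probability at least $2^{-n}$. Thus $\E[\min(T,R)^{2n}]\le(2\rho^2)^n$, and
\[
\beta:=\P(T>R)\le(2\rho^2/R^2)^n\le8^{-n}.
\]
The summands of $T$ lie in $[0,R]$. Restarting the sum each time that it exceeds $R$ shows that $\P(T>2jR)\le\beta^j$. Using $j+1\le2^j$, we obtain
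\[
\E[T^{2n}]\le(2\rho^2)^n+(2R)^{2n}\Bigl(\beta+\sum_{j\ge1}(4^n\beta)^j\Bigr)\le(2\rho^2)^n+3(32\rho^2)^n .
\]
Together with \eqref{eq:amgm}, this gives $n(\xi'-\xi)\le C\rho^2$.
\end{proof}

Lemma~\ref{lem:stab} is sharp at zero, as the next result shows.

\begin{lemma}[Imitation by exponential tails]
\label{lem:imitate}
Let $0<\delta\le\Delta$. For $0\le\xi\le c\delta^2/m$ there is a law $\mu_\xi$ on $[-\delta,\delta]$, depending measurably on $\xi$, such that $\TV(\GP(1,\xi),P_{0,\mu_\xi})\le k^{-2}$.
\end{lemma}

\begin{proof}
The case $\xi=0$ is trivial. For $\xi>0$, the density of $\GP(1,\xi)$ is $\E[f_\Lambda]$, where $f_l(z)=l\ee^{-lz}$ and $\Lambda=\xi G_{1/\xi}$. Let $n=\lceil m\rceil$, and let $\Lambda'$ follow the $(n+1)$-point Gauss quadrature of the law of $\Lambda$. It has the same moments as $\Lambda$ up to order $2n+1$, and its law is continuous in $\xi$. By the Laguerre recurrence, its atoms are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $1+2j\xi$, $0\le j\le n$, and off-diagonal entries $\xi\sqrt{j(j-1+1/\xi)}$, $1\le j\le n$. If $c$ is small, then $n\xi\le1$ and Gershgorin's theorem gives
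\[
|\Lambda'-1|\le5\sqrt{n\xi}\le\rho:=\frac1{10(2+1/\delta)} .
\]
Thus the law $\mu_\xi$ of $-\log\Lambda'$ is supported in $[-\delta,\delta]$.

In $L_1(0,\infty)$ we have $\|\partial_l^jf_l\|_1\le2\,j!\,l^{-j}$. The difference between $f_l$ and its Taylor polynomial of degree $2n-1$ at $l=1$ therefore has norm at most $5(2|l-1|)^{2n}$. Indeed, for $|l-1|\le1/2$ this follows from Taylor's formula, and otherwise from the bound $1+2\sum_{j<2n}|l-1|^j$. The Taylor polynomial and $(l-1)^{2n}$ have the same expectations under $\Lambda$ and $\Lambda'$. Hence the total variation distance is at most $5(2\rho)^{2n}\le(2+1/\delta)^{-2n}\le k^{-2}$.
\end{proof}

The dependence on $\delta$ in case (F) requires Jacobi polynomials. Let $Z\sim\GP(\sigma,1/\alpha)$ and $0<\tau\le1/(\sigma\alpha)$. Put $W=1/(1+\tau Z)$ and $t=1-\tau\sigma\alpha\in[0,1)$. For $w\in(0,1)$,
\begin{equation}
\label{eq:negbin}
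\P(W\le w)=\Bigl(\frac{(1-t)w}{1-tw}\Bigr)^\alpha=\sum_{j\ge0}q_jw^{\alpha+j},\qquad q_j=(1-t)^\alpha\frac{(\alpha)_jt^j}{j!},
\end{equation}
and $W$ has density
\begin{equation}
\label{eq:density}
p_{\alpha,t}(w)=\alpha w^{\alpha-1}(1-t)^\alpha(1-tw)^{-\alpha-1}.
\end{equation}
An error in the scale thus shifts the exponent by a negative binomial integer.

\begin{lemma}[Jacobi polynomials]
\label{lem:jacobi}
For $a\in A$, the polynomials $R_n^a(w)={}_2F_1(-n,n+a;a;w)$ form an orthogonal basis of $L_2(p_{a,0})$. For $n\ge1$ and $s>0$, we have $\sup_{[0,1]}|R_n^a|\le Cn$ and
\begin{gather}
\beta_n(s):=\int_0^1R_n^a(w)\,sw^{s-1}\dd w=\frac{n!\,(a-s)_n}{(a)_n(s+1)_n},\label{eq:mellin}\\
\int_0^1(R_n^a)^2p_{a,0}=\frac a{2n+a}\Bigl(\frac{n!}{(a)_n}\Bigr)^2\asymp n^{1-2a}.\label{eq:norm}
\end{gather}
Let $\Pi$ be the projection of $\zeta(w)=1/a+\log w$ onto the polynomials of degree at most $n$ in $L_2(p_{a,0})$. Then $\int\Pi p_{a,0}=0$, $\|\zeta-\Pi\|\le Cn^{-a}$, and the absolute values of the coefficients of $\Pi$ sum to at most $C^n$.
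\end{lemma}

\begin{proof}
The integral in \eqref{eq:mellin} is ${}_3F_2(-n,n+a,s;a,s+1;1)$, and its value is the Pfaff--Saalsch\"utz sum. Taking $s=a,\dots,a+n-1$ gives orthogonality, and taking $s=a+n$ gives \eqref{eq:norm}. The polynomial $R_n^a$ is proportional to $P_n^{(a-1,0)}(1-2w)$, so its absolute value is largest at an endpoint \citep[Theorem 7.32.1]{szego1975}. The maximum is $\max(1,n!/(a)_n)\le Cn$.

The function $\zeta$ has mean zero. Differentiating \eqref{eq:mellin} at $s=a$ and dividing by \eqref{eq:norm} gives
\[
\zeta=-\sum_{i\ge1}\frac{2i+a}{i(i+a)}R_i^a .
\]
Hence $\|\zeta-\Pi\|^2\le C\sum_{i>n}i^{-1-2a}$. The coefficient of $w^l$ in $R_i^a$ has absolute value $\binom il(i+a)_l/(a)_l\le C^i$.
\end{proof}

The last result combines Theorem 2.1 of \citet{vdvw2011} with Bousquet's inequality \citep[Theorem 12.5]{boucheron2013}.

\begin{lemma}[Local maximal inequality]
\label{lem:max}
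Let $\mathcal G$ be a pointwise measurable class with envelope $F\le1$. Suppose that $P\ell^2<\rho^2PF^2$ for all $\ell\in\mathcal G$, where $\rho\in(0,1)$. Put
\[
I=\sup_Q\int_0^\rho\sqrt{1+\log\mathcal N(\eps\|F\|_{L_2(Q)},\mathcal G,L_2(Q))}\dd\eps .
\]
For a universal constant $C$ and every $t>0$, with probability at least $1-\ee^{-t}$,
\[
\sup_{\ell\in\mathcal G}|(P_k-P)\ell|\le C\Bigl\{(I+\rho\sqrt t)\sqrt{\frac{PF^2}{k}}+\frac{I^2}{\rho^2k}+\frac tk\Bigr\}.
\]
\end{lemma}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We first show that the population risk is globally comparable to a squared distance, and then bound its fluctuations.

\paragraph*{Analysis of the population risk.}
Choose $K_1$ so that the remainder in Lemma~\ref{lem:score}(ii) is at most $C\lambda^{-\alpha_U}/k$. Put $b'=b+1/k$, fix $x$ and let $\alpha=1/|\xi_0(x)|$. Integrating by parts and using Assumption~\ref{ass:gp} with the bounds on $\psi_a'$, we get from Lemma~\ref{lem:score} that
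\[
\E[\psi_a(Z)\mid X=x]=\pi(x)\Bigl\{\frac{\kappa}{\Gamma(\varsigma(a-\alpha))}+O(b')\Bigr\},
\]
where $\kappa\in[c,C]$ depends on $a$ and $x$. Let $\xi\in\Xi$ and $d=\varsigma(1/|\xi|-\alpha)$, so that $|d|\asymp|\xi-\xi_0(x)|$. Then
\[
\E[L(\xi,Z)-L(\xi_0(x),Z)\mid X=x]=\pi(x)\,\ee^{\varsigma K_2\alpha}\int_0^d\ee^{K_2v}\Bigl\{\frac{\kappa}{\Gamma(v)}+O(b')\Bigr\}\dd v .
\]
The function $1/\Gamma(v)=v/\Gamma(1+v)$ has the sign of $v$ on $(-1,\infty)$. On $[-1/2,\alpha_U]$, its absolute value is $\asymp|v|$. With constants that do not depend on $K_2$, it follows that
\[
\int_0^d\frac{\kappa\,\ee^{K_2v}}{\Gamma(v)}\dd v\ge c\,\ee^{-K_2/2}\min(d^2,1/4)-C\ee^{-K_2}\mathbf 1\{d<-1\}.
\]
We fix $K_2$ so large that the second term is at most half of the first. As $d$ is bounded, the integral is then $\asymp d^2$. Therefore $\mathcal R(f)=\E[L(f(X),Z)-L(\xi_0(X),Z)]/\bar\pi$ satisfies
\begin{equation}
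\label{eq:risk}
c\|f-\xi_0\|_*^2-Cb'^2\le\mathcal R(f)\le C\|f-\xi_0\|_*^2+Cb'^2 .
\end{equation}

\paragraph*{Analysis of the empirical process.}
Let $\Phi=1$ in case (W) and $\Phi(z)=\min(1,z/\lambda)^N$ in case (F). In the latter case, $\P(Z>z\mid X=x)\le Cz^{-1/\xi_0(x)}$. Hence $\E[\Phi(Z)^2\mid X]\le C\pi(X)$ in both cases. Fix $f_*\in\cF$ and let $\ell_f(x,z)=L(f(x),z)-L(f_*(x),z)$. By Lemma~\ref{lem:score},
\[
|\ell_f-\ell_{f'}|\le C\Phi\,|f-f'|,\qquad P\ell_f^2\le C\bar\pi\|f-f_*\|_*^2 .
\]
After division by a constant, the $\ell_f$ have the envelope $F=((\Phi^2+\bar\pi)/2)^{1/2}\le1$, and $PF^2\asymp\bar\pi$. Replacing $Q$ by the probability measure proportional to $F^2Q$ shows that their uniform entropy relative to $F$ is bounded by that of $\cF$.

Put $t=\log(2/\eps)$ and $\rho_j=2^j(r+\sqrt{t/k_*})$. We may assume that $\rho_0\le\xi_U-\xi_L$, and we only need the indices $j\ge0$ with $\rho_j\le2(\xi_U-\xi_L)$. Since $\cJ$ is concave, $\cJ(\rho_j)\le\sqrt{k_*}\,r\rho_j$. Apply Lemma~\ref{lem:max} with radius $\rho_j/C<1$ and with $(j+1)t$ in place of $t$. With probability at least $1-\sum_j(\eps/2)^{j+1}\ge1-\eps$, for all these $j$,
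\[
\sup_{\|f-f_*\|_*<\rho_j}\frac{|(P_k-P)\ell_f|}{\bar\pi}\le C\bigl\{\sqrt{j+1}\,\rho_0\rho_j+(j+1)\rho_0^2\bigr\}\le C\rho_0^{1/2}\rho_j^{3/2}.
\]

\paragraph*{Conclusion of the proof.}
On this event, $P_k\ell_{\hxi}\le1/k$ implies
\[
\mathcal R(\hxi)\le\mathcal R(f_*)+1/k_*+C\rho_0^{1/2}\bigl(\rho_0+\|\hxi-f_*\|_*\bigr)^{3/2}.
\]
We have $1/k\le k_*^{-1/2}\le C\rho_0$. By \eqref{eq:risk} and Young's inequality, $\|\hxi-\xi_0\|_*\le C(\rho_0+b+\|f_*-\xi_0\|_*)$. It remains to take $f_*$ within $\rho_0$ of the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
The estimator in (i) is built from tests between convex sets, in the spirit of \citet{birge2006}.

\paragraph*{Proof of (i).}
We may assume that $\epsilon_k$ is smaller than a constant. View the complex space $L_2(\ee^{-|y|}\dd y)$ as a real Hilbert space. Let $\cC_\xi$ be the set of all $\chi_{P_{\xi,\mu}}$ with $\mu$ supported in $[-\Delta,\Delta]$. It is convex and compact. Let $\varrho(\xi,\xi')$ be the distance between $\cC_\xi$ and $\cC_{\xi'}$, attained at $\chi$ and $\chi'$. Define
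\[
\varphi_{\xi,\xi'}(z)=\langle\chi'-\chi,\ z^{\ii\,\cdot}-\chi\rangle/\varrho(\xi,\xi'),
\]
and $\varphi_{\xi,\xi'}=0$ if the distance is zero. This function is bounded by $2\sqrt2$. Its mean is at most $0$ under the laws defining $\cC_\xi$, and at least $\varrho(\xi,\xi')$ under those defining $\cC_{\xi'}$. Its mean is also $1$-Lipschitz with respect to $D$.

We record two perturbation bounds. First, $D(P_{\xi,\mu},P_{\xi',\mu})\le C|\xi-\xi'|$, since $|\partial_\xi\log Z_\xi|\le V$. In particular, $\varrho$ is Lipschitz. Second, the law of $Z$ given $X=x$ is within $D$-distance $C\sqrt b$ of $\GP(\sigma_0(x),\xi_0(x))$. Indeed, integration by parts on $\{|\log z|\le b^{-1/2}\}$ and Markov's inequality for the GP law outside this set bound the difference of the transforms by $C(1+|y|)\sqrt b$.

Let $h=(\cJ(1)/\sqrt k)^{1/2}$. Keep $\varphi_{\xi,\xi'}$ on a regular grid of $\Xi^2$ with mesh $\asymp h$, and redefine it elsewhere by bilinear interpolation. It is now $C/h$-Lipschitz in $(\xi,\xi')$, and
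\begin{align*}
\E[\varphi_{\xi,\xi'}(Z)\mid X=x]&\le C\{h+\sqrt b+|\xi-\xi_0(x)|\},\\
\E[\varphi_{\xi,\xi'}(Z)\mid X=x]&\ge\varrho(\xi,\xi_0(x))-C\{h+\sqrt b+|\xi'-\xi_0(x)|\}.
\end{align*}
Write $\varphi_{f,f'}$ for the map $(x,z)\mapsto\varphi_{f(x),f'(x)}(z)$. Let $\check\xi$ minimize $T(f)=\sup_{f'\in\cF}P_k\varphi_{f,f'}$ over $\cF$, up to $h$. The entropy bound \citep[Theorem 2.14.1]{vdvw1996} gives
\[
\E\sup_{f,f'}|(P_k-P)\varphi_{f,f'}|\le C\cJ(1)/(h\sqrt k)=Ch .
\]
For every $f_*\in\cF$, we have $P_k\varphi_{\check\xi,f_*}\le T(\check\xi)\le T(f_*)+h$. Taking expectations and optimizing over $f_*$,
\[
\E\int\varrho(\check\xi(x),\xi_0(x))\dd P_X(x)\le C\epsilon_k^{1/2}.
\]
Thus $\varrho(\check\xi(x),\xi_0(x))\le\epsilon_k^{1/4}$ outside a set of $\P\otimes P_X$-measure $C\epsilon_k^{1/4}$. Where this inequality holds, Lemma~\ref{lem:stab} with $n=\lfloor\log\epsilon_k/(4\log c_0)\rfloor$ gives $|\check\xi(x)-\xi_0(x)|\le C/\log(1/\epsilon_k)$. Since $\Xi$ is bounded, (i) follows.

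\paragraph*{Proof of (ii).}
Partition $\XX$ into $M$ cells of equal probability, and attach independent uniform variables to the cells. Let $\log\sigma_0(x)$ be the quantile function of the law $\mu_{\xi_1(x)}$ of Lemma~\ref{lem:imitate}, evaluated at the variable attached to the cell of $x$. Every realization satisfies $\|\log\sigma_0\|_\infty\le\delta$. With probability at least $1-k^2/M$, the $X_i$ fall in distinct cells. Given such covariates, and after averaging over $\sigma_0$, the $Z_i$ are independent with laws $P_{0,\mu_{\xi_1(X_i)}}$. The averaged law of the sample is therefore within total variation $k^2/M+1/k$ of the alternative. Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The marginal law of $Z$ is $P_{\xi_0,\mu_0}$, where $\mu_0$ is the law of $\log\sigma_0(X)$. Our estimators use only the $Z_i$.

\paragraph*{Upper bound for $q=2$ and in case (G).}
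Let $\widehat P$ be the empirical law of the first half of the $Z_i$. Then $\E[D(\widehat P,P_{\xi_0,\mu_0})^2]\le C/k$. Let $(\txi,\widetilde\mu)$ minimize $D(\widehat P,P_{\xi,\mu})$, up to $k^{-1/2}$, over $\xi\in\Xi$ and the laws $\mu$ of variables with $L_q$ norm at most $\delta$. With probability at least $7/8$,
\[
D:=D(P_{\txi,\widetilde\mu},P_{\xi_0,\mu_0})\le Ck^{-1/2}\le k^{-1/4}.
\]
Lemma~\ref{lem:stab} with $n=1$ gives $|\txi-\xi_0|\le C(\delta^2+k^{-1/2})$, which settles $q=2$.

Let $q=\infty$. If $m\ge1/c_1$ for a small constant $c_1\le1/2$, take $n=\lfloor c_1m\rfloor$. Then
\[
D^{1/n}\le(2+1/\delta)^{-1/(8c_1)}\le\min(c_0,\delta^2),
\]
and Lemma~\ref{lem:stab} gives $|\txi-\xi_0|\le C\delta^2/m$. If $m<1/c_1$, we keep $n=1$. For every $\Xi$, we conclude that with probability at least $7/8$,
\begin{equation}
\label{eq:pilot}
|\txi-\xi_0|\le r_0:=C(k^{-1/2}+\delta^2/m)\le C\min(\delta,1/\log k).
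\end{equation}

\paragraph*{Upper bound in cases (W) and (F).}
Condition on the first half of the sample and assume \eqref{eq:pilot}. The interval $A'=\{a\in A:|\varsigma/a-\txi|\le r_0\}$ contains $\alpha=1/|\xi_0|$ and has length at most $C/\log k$. We will find a known number $\theta\ge(\log k)^{-C}$ and known functions $\phi_a$ such that, for $a\in A'$,
\begin{equation}
\label{eq:local}
\E[\phi_a(Z)]=\kappa_a\theta^2(a-\alpha)+O(1/k)\ \text{ with }\kappa_a\ge c,\qquad \E[\phi_a(Z)^2]\le C\theta^2 .
\end{equation}
This suffices. Take the grid of $A'$ with step $h=1/(\theta\sqrt k)$ that starts at its left endpoint, and add the right endpoint. Let $\widehat a$ be the first grid point at which the average of $\phi_a$ over the second half of the sample is non-negative, or the last point if there is none. If $|\widehat a-\alpha|>(K+1)h$, then the average has the wrong sign at some grid point further than $Kh$ from $\alpha$. At distance at least $jh$, Chebyshev's inequality bounds the probability of a wrong sign by $C/j^2$. The total is at most $C/K\le1/8$ for a large constant $K$. Hence $\varsigma/\widehat a$ has error at most $C/(\theta\sqrt k)$ with probability at least $3/4$.

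In case (W), Lemma~\ref{lem:score}(i) gives \eqref{eq:local} with $\theta=1$ and $\phi_a=-\psi_a$.

In case (F), let $\tau=(\txi-r_0)\ee^{-\delta}$, $W=1/(1+\tau Z)$ and $M=\lceil K'm\rceil$ for a large constant $K'$. We take
\[
\phi_a(Z)=\frac1M\sum_{n=M+1}^{2M}R_n^a(W),\qquad\theta=M^{-1/\txi}.
\]
Since $M\le C\log k$, we have $\theta\asymp M^{-a}\asymp m^{-\alpha}$ for all $a\in A'$. It is enough to prove \eqref{eq:local} given $X$. Then \eqref{eq:negbin} holds with
\[
0\le t\le1-\ee^{-2\delta}(1-2r_0/\xi_L)\le\min(C\delta,1-c),\qquad\text{so that}\qquad t\le(2+1/\delta)^{-c}.
\]
Thus $\E[R_n^a(W)\mid X]=\sum_jq_j\beta_n(\alpha+j)$. Put $d=a-\alpha$, so that $|d|\le1/2$. By \eqref{eq:mellin} and Stirling's formula, the term $j=0$ equals $d$ times a number $\asymp n^{-2\alpha}$. For $j\le n/8$, term $j+1$ is obtained from term $j$ by multiplication by a factor of absolute value
\[
t\,\frac{\alpha+j}{j+1}\cdot\frac{j+1-d}{n-1+d-j}\cdot\frac{\alpha+j+1}{\alpha+j+n+1}\le\frac32\,\frac{(\alpha_U+1+n/8)^2}{(7n/8-2)\,n}\le\frac14,
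\]
provided that $K'$ is large. The sum over $j\le n/8$ is therefore between $2/3$ and $4/3$ times its first term. For $t>0$ we have $\sum_jq_jt^{-j/2}=(1+\sqrt t)^\alpha$. Since $|\beta_n|\le Cn$, the remaining terms contribute at most $Cnt^{n/16}$, which is $O(1/k)$ for large $K'$. This proves the first part of \eqref{eq:local}.

For the second part, $p_{\alpha,t}(w)\le Cw^{\alpha-1}$ by \eqref{eq:density}, and $w^{\alpha-a}\le C$ for $w\ge1/k$. Orthogonality, \eqref{eq:norm} and $|\phi_a|\le CM$ give
\[
\E[\phi_a(Z)^2\mid X]\le\frac C{M^2}\sum_{n=M+1}^{2M}n^{1-2a}+CM^2k^{-\alpha}\le C\theta^2 .
\]
The resulting error is at most $Cm^{1/\xi_0}/\sqrt k$.

\paragraph*{Reduction of the lower bounds to mixtures.}
Suppose that $\xi,\xi'\in\Xi$, that $\mu,\mu'$ are supported in $[-\delta,\delta]$, and that
\begin{equation}
\label{eq:two}
\TV\bigl(P_{\xi,\mu}^{\otimes k},P_{\xi',\mu'}^{\otimes k}\bigr)\le\tfrac14 .
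\end{equation}
Then $\fM_2\ge\fM_\infty\ge|\xi-\xi'|/2$. Indeed, draw $\log\sigma_0$ independently on $M$ cells of equal probability, from $\mu$ under $\xi$ and from $\mu'$ under $\xi'$. As in the proof of Theorem~\ref{thm:sign}(ii), the two averaged laws of the sample are within $1/4+2k^2/M$ in total variation. An estimator of accuracy $r<|\xi-\xi'|/2$ would force this distance to be at least $1/2$.

For $q=2$, it suffices that $\mu$ and $\mu'$ have second moments at most $\delta^2/2$. By the law of large numbers, $\|\log\sigma_0\|_2\le\delta$ then holds with probability tending to one as $M\to\infty$.

Three lower bounds follow at once.
\begin{itemize}
\item Fix $\xi\ne0$ in the interior of $\Xi$, and compare $\GP(1,\xi)$ with $\GP(\xi'/\xi,\xi')$, where $\xi'=\xi+ck^{-1/2}$. The scales are admissible because $\delta\ge k^{-1/2}$. The one-to-one transform $|\log(1+\xi Z)|$ is exponential with mean $|\xi|$ or $|\xi'|$, so \eqref{eq:two} holds for small $c$. This gives $ck^{-1/2}$ in every case.
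\item Take $\xi=\xi_L$ and $\xi'=\xi+c\delta^2$. Let $\mu$ be the law of $U$ in Lemma~\ref{lem:mix} and $\mu'$ the point mass at zero. The two mixtures coincide, so $\fM_2\ge c\delta^2$.
\item In case (G), Lemma~\ref{lem:imitate} gives $\fM_\infty\ge c\delta^2/m$.
\end{itemize}

\paragraph*{Lower bound in case (F).}
By the first item, we may assume that $m$ exceeds a large constant. In particular, $\delta\ge k^{-1/4}$. Let $\alpha=1/\xi_L$. For small constants $c_2,c_3,c_4$, chosen in this order, put
\[
\delta'=\min(\delta/4,c_2),\qquad n=\lfloor c_3m\rfloor\ge1,\qquad\eta=c_4m^\alpha/\sqrt k,\qquad\alpha'=\alpha-\eta .
\]
We use $W=1/(1+Z/\alpha)$. For $a\in\{\alpha,\alpha'\}$ and $t\in[0,\delta']$, the density $p_{a,t}$ corresponds to the tail index $1/a\in\Xi$ and the scale $\sigma=(1-t)\alpha/a$. For large $k$, we have $|\log\sigma|\le2\delta'+C\eta\le\delta$.

Let $\zeta$ and $\Pi(w)=\sum_{l\le n}\Pi_lw^l$ be given by Lemma~\ref{lem:jacobi} with $a=\alpha$, and put $\Pi_l=0$ for $l>n$. Let $\nu_0$ be the signed measure on the nodes $i\delta'/(2n)$, $0\le i\le2n$, determined by
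\[
\int t^l\dd\nu_0(t)=\frac{l!\,\Pi_l}{(\alpha+1)_l},\qquad0\le l\le2n .
\]
Its mass at a node is the integral of the corresponding Lagrange polynomial. In the variable $t/\delta'$, the absolute values of the coefficients of the $i$-th Lagrange polynomial sum to at most $4^n(2n)^{2n}/(i!(2n-i)!)\le C^n$. Only the moments of order at most $n$ contribute, so the total variation norm satisfies $\|\nu_0\|\le(C/\delta')^n$, with $C$ independent of $c_2$. By the binomial series, for $w\in[0,1]$,
\[
\int(1-tw)^{-\alpha-1}\dd\nu_0(t)=\Pi(w)+e(w),\qquad|e(w)|\le2^{\alpha+1}(2\delta')^{2n}\|\nu_0\|\le2^{-n},
\]
if $c_2$ is small. Let $\mathrm d\nu=(1-t)^{-\alpha}\mathrm d\nu_0$. Then
\begin{equation}
\label{eq:nu}
\int p_{\alpha,t}\dd\nu(t)=p_{\alpha,0}(\Pi+e),\qquad|\nu([0,\delta'])|\le2^{-n},\qquad\|\nu\|\le k^{1/8}.
\end{equation}
The second claim follows by integrating the first over $w$. The third holds for small $c_3$, since $\log(C/\delta')\le C\log(2+1/\delta)$.

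Write $\nu=\nu_+-\nu_-$. For large $k$ we have $\eta\|\nu\|\le1/2$, so that
\[
p=(1-\eta\|\nu_-\|)p_{\alpha,0}+\eta\int p_{\alpha,t}\dd\nu_-,\qquad
p'=(1-\eta\|\nu_+\|)p_{\alpha',0}+\eta\int p_{\alpha',t}\dd\nu_+
\]
are admissible mixtures with tail indices $1/\alpha$ and $1/\alpha'$, and $p\ge p_{\alpha,0}/2$. Their difference is
\begin{align*}
p'-p={}&(p_{\alpha',0}-p_{\alpha,0})+\eta\int p_{\alpha,t}\dd\nu-\eta\,\nu([0,\delta'])\,p_{\alpha,0}\\
&+\eta\int\bigl\{(p_{\alpha',t}-p_{\alpha,t})-(p_{\alpha',0}-p_{\alpha,0})\bigr\}\dd\nu_+ .
\end{align*}
Divide by $p_{\alpha,0}$ and work in $L_2(p_{\alpha,0})$. For $a\in[\alpha',\alpha]$, the first two derivatives of $p_{a,t}/p_{\alpha,0}$ in $a$ are bounded by $Cw^{-\alpha/4}(1+\log^2w)$, which is square integrable. Hence the first term is $-\eta\zeta+O(\eta^2)$ and the last is $O(\eta^2\|\nu\|)$. By \eqref{eq:nu}, the two middle terms sum to $\eta\Pi+O(\eta2^{-n})$. Lemma~\ref{lem:jacobi} now gives
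\[
\int\frac{(p'-p)^2}{p}\le C\eta^2\bigl(n^{-\alpha}+2^{-n}+\eta k^{1/8}\bigr)^2\le C\eta^2m^{-2\alpha}=\frac{Cc_4^2}{k}.
\]
For small $c_4$ this implies \eqref{eq:two}. Since $1/\alpha'-1/\alpha\ge\eta/\alpha^2$, we obtain $\fM_\infty\ge cm^{1/\xi_L}/\sqrt k$.
\end{proof}

\end{document}
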